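# A Lyusternik–Graves theorem for bunches of non-surjective operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Cibulka and Fabian proved that a mapping on a closed bounded convex subset of a Banach space is open with a linear rate if its increments are approximated well enough by a compact convex bunch of linear operators, each covering a fixed ball. We allow each operator to cover only the part of this ball that lies in its own range. The mapping is then open onto its image, with the same rate, provided that the distance of each approximation error from the intersection of the ranges is a sufficiently small fraction of the increment of the mapping. The Banach spaces are arbitrary. Kernels and ranges may vary with the operator, have infinite dimension and codimension, and be uncomplemented. We derive this from a solvability theorem for a single right-hand side. That theorem also gives a necessary and sufficient condition for restrictive metric regularity of mappings having a strict pre-derivative generated by such a bunch.

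**Keywords** Graves theorem · Relative openness · Restrictive metric regularity · Strict pre-derivative · Convex constraints

**Mathematics Subject Classification** 49J52 · 49J53 · 47J07

The Lyusternik–Graves theorem [10] passes openness from a surjective linear operator to the non-linear mappings close to it. This note asks what survives when there are many approximating operators and they need not be surjective. Throughout, $X$ and $Y$ are real Banach spaces, $B_X(x,r)$ is a closed ball, and $\mathcal L(X,Y)$ is the space of bounded linear operators with the operator norm. The range of $T$ is $\operatorname{rge}T$. For $\mathcal T\subset\mathcal L(X,Y)$ and $h\in X$ we put $\mathcal T(h)=\{Th: T\in\mathcal T\}$. Given $K\subset X$ and $F:K\to Y$, we write
$$e_T(k_1,k_2)=F(k_1)-F(k_2)-T(k_1-k_2)$$
for the error made by $T$ on the pair $k_1,k_2\in K$.

As in [4], $F$ is *relatively open around $x_0\in K$ with a linear rate* $c>0$ if $F(K\cap B_X(x,\varepsilon))\supset F(K)\cap B_Y(F(x),c\varepsilon)$ for all $x\in K$ near $x_0$ and all $\varepsilon$ in some interval $(0,\varepsilon_0]$. The metric counterpart of this notion is *restrictive metric regularity* [14]. It asks for $\mu>0$ such that $\operatorname{dist}(x;F^{-1}(y))\le\mu\|y-F(x)\|$ for all $x\in K$ near $x_0$ and all $y\in F(K)$ near $F(x_0)$.

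Building on Páles [15], Cibulka and Fabian [4, Theorem 2] considered a closed convex set $K$ with $x_0\in K\subset B_X(x_0,R)$ and a compact convex set $\mathcal T$ such that $T(K-x_0)\supset B_Y(0,r)$ for all $T\in\mathcal T$. They assumed that each pair of distinct points of $K$ admits $T\in\mathcal T$ with $\|e_T(k_1,k_2)\|<\delta\|k_1-k_2\|$, and obtained openness around $x_0$ with every rate below $r/R-\delta$. Other proofs and set-valued extensions followed in [3,5,6]. Non-compact bunches in reflexive spaces go back to Fabian and Preiss [8]. In these theorems the approximations are open onto a neighborhood in the whole target space. Cibulka and Roubal [7] studied the covering of sets prescribed in advance. Without surjectivity, Mordukhovich and Wang [14] obtained criteria for restrictive metric regularity of strictly differentiable mappings, that is, for a single approximating operator. A rank theorem for Lipschitz mappings between finite-dimensional spaces is due to Butler, Timourian and Viger [2].

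We keep the setting of [4] and remove the surjectivity. Our standing hypothesis is the following.

**(H)** *The set $K\subset X$ is closed and convex, $x_0\in K\subset B_X(x_0,R)$ with $R>0$, the set $\mathcal T\subset\mathcal L(X,Y)$ is non-empty, compact and convex, and $r>0$ is such that*
$$T(K-x_0)\supset \operatorname{rge}T\cap B_Y(0,r)\quad\text{for each}\quad T\in\mathcal T. \tag{1}$$

By (1), each $w\in\operatorname{rge}T$ has a preimage of norm at most $(R/r)\|w\|$. Hence all the ranges are closed, and so is
$$Y_0:=\bigcap_{T\in\mathcal T}\operatorname{rge}T .$$
In finite dimensions, with $x_0$ interior to $K$, inclusion (1) holds for some $r>0$ exactly when all members of $\mathcal T$ have the same rank.

**Theorem 1** *Assume* (H), *and let $\delta\ge0$ and $c>0$ satisfy $c<r/R-\delta$. Then there are $\theta>0$ and a neighborhood $U$ of $x_0$ in $K$, depending on these data only, with the following property. Let $F:K\to Y$ be such that for all $k_1,k_2\in K$ there is $T\in\mathcal T$ with*
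$$\|e_T(k_1,k_2)\|\le\delta\|k_1-k_2\|\quad\text{and}\quad \operatorname{dist}\big(e_T(k_1,k_2);Y_0\big)\le\theta\|F(k_1)-F(k_2)\|. \tag{2}$$
*Then*
$$F\big(K\cap B_X(x,\varepsilon)\big)\supset F(K)\cap B_Y\big(F(x),c\varepsilon\big)\quad\text{for all}\quad x\in U,\ \varepsilon\in(0,R].$$
*If* (2) *holds with $0$ in place of $\theta$, then $F(K)$ may be replaced by $F(K)+Y_0$ in this inclusion.*

When the operators are surjective, $Y_0=Y$ and the second inequality in (2) is void. The last assertion then gives [4, Theorem 2], with the same constants. The bound $r/R-\delta$ cannot be raised, as $F(x)=(1-\delta)x$ on $[-1,1]$ with $\mathcal T=\{1\}$ shows. Note that the conclusion involves the whole of $F(K)$: a value close to $F(x)$ which is attained anywhere in $K$ is also attained close to $x$.

The first example below shows that $Y_0$ cannot be replaced by $\operatorname{rge}T$ in (2). The second concerns (H). The third shows that the theorem requires neither a common kernel nor a common range. All norms in the examples are Euclidean.

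*Example 1* For $(s,t)$ in the triangle with vertices $(1,2)$, $(1,-2)$, $(-1,0)$, let $A_{s,t}$ be the $3\times2$ matrix with columns $(s,t,2)$ and $(0,1,t)$. Their cross product $n(s,t)=(t^2-2,-st,s)$ does not vanish on the triangle, and
$$n(1,2)+n(1,-2)+2n(-1,0)=0.$$
So, for each $d\in\mathbb R^3$, the function $\langle d,n(\cdot)\rangle$ has a zero in the triangle. Thus the ranges of the $A_{s,t}$ fill $\mathbb R^3$. (Convex families of full rank matrices without a common complementary subspace are known from work of Izmailov; cf. [1].)

Take $\rho>0$ so small that the closed $\rho$-neighborhood $\mathcal A$ of this family consists of injective matrices. Let $\mathcal T$ consist of the operators $\mathbb R^2\times\mathbb R\ni(u,\xi)\mapsto Au$, $A\in\mathcal A$. Then (H) holds for $x_0=0$ and $K=B_{\mathbb R^3}(0,R)$, with $r/R$ independent of $R$. Put
$$F(u,\xi)=A_{0,0}u+(\xi^3,0,0).$$
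If $k_1-k_2=(u,\xi)$, then $d:=F(k_1)-F(k_2)=A_{0,0}u+(\tau,0,0)$ with $|\tau|\le3R^2|\xi|$. If $|\tau|\le\rho\|u\|$, then $d=Au$ for some $A\in\mathcal A$. Otherwise $\|u\|\le3R^2|\xi|/\rho$, and we choose $A\in\mathcal A$ with $d\in\operatorname{rge}A$. In both cases the corresponding $T$ satisfies
$$e_T(k_1,k_2)\in\operatorname{rge}T\quad\text{and}\quad\|e_T(k_1,k_2)\|\le \mathrm{const}\cdot R^2\|k_1-k_2\|.$$
Yet $F$ is injective and $\|F(0,\xi)\|=|\xi|^3$. So $F$ is not relatively open with a linear rate, however small $R$ is.

*Example 2* Let $F(x_1,x_2)=x_1^3$ on $B_{\mathbb R^2}(0,1/2)$, and let $\mathcal T$ be the unit circle of $\mathcal L(\mathbb R^2,\mathbb R)$. Then (1) holds with $x_0=0$ and $r=R=1/2$, and (2) holds with $\delta=\theta=0$, but the conclusion fails. Hence the convexity of $\mathcal T$ is needed. The function $x^3$ on $[-1,1]$, with $\mathcal T=[0,3]$, shows that $r$ must not depend on $T$.

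*Example 3* Let $F(u,v)=u\wedge v$ for $u,v\in\mathbb R^4$, and let $K$ be a closed ball of radius $R<1$ centered at an orthonormal pair $x_0$. The set $\mathcal T=F'(K)$ is compact and convex, and its members have rank five. Their ranges intersect in $\{0\}$, and so do their kernels. As $F$ is quadratic, (2) holds with $\delta=\theta=0$ for $T=F'((k_1+k_2)/2)$. So Theorem 1 applies.

Theorem 1 follows from a statement about a single equation $F(z)=y$, in which $y$ is not assumed to be a value of $F$. Given $\theta\ge0$, call $y\in Y$ *$\theta$-consistent with $F$ on $K$* if for every $x\in K$ there is $a\in X$ such that
$$\operatorname{dist}\big(y-F(k);\ \mathcal T(a-k)+Y_0\big)\le\theta\big(\|y-F(x)\|+\|k-x\|\big)\quad\text{for all}\quad k\in K. \tag{3}$$
Informally, giving $F$ the value $y$ at $a$ would agree with the approximation by $\mathcal T$, modulo $Y_0$. The point $a$ need not lie in $K$, and no bound on its norm is required.

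**Theorem 2** *Assume* (H), *and let $\delta\ge0$ and $c>0$ satisfy $c<r/R-\delta$. Then there are $\theta>0$ and a neighborhood $U$ of $x_0$ in $K$, depending on these data only, with the following property. Let $F:K\to Y$ be such that for all $k_1,k_2\in K$ there is $T\in\mathcal T$ with*
$$\|e_T(k_1,k_2)\|\le\delta\|k_1-k_2\|\quad\text{and}\quad \operatorname{dist}\big(e_T(k_1,k_2);Y_0\big)\le\theta\|k_1-k_2\|. \tag{4}$$
*Let $y$ be $\theta$-consistent with $F$ on $K$, and let $\bar x\in U$ satisfy $\|y-F(\bar x)\|\le cR$. Then there is $z\in K$ such that*
$$F(z)=y\quad\text{and}\quad\|z-\bar x\|\le\|y-F(\bar x)\|/c .$$

For surjective operators every $y$ is $0$-consistent. If all the operators have the same range and (4) holds, then $\theta$-consistency amounts to $\operatorname{dist}(y-F(x);Y_0)\le\theta\|y-F(x)\|$ for all $x\in K$. This is a tangency condition in the spirit of [14].

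The difficulty lies in the case of moving ranges. The proof in [4] solves $Th=y-F(x)$ for every $T\in\mathcal T$ and then finds a fixed point in $\mathcal T$. Here this linear equation may have no solution. Instead, we attach two operators to a trial point, one linking it to $x$ and the other linking it to $a$. They can be chosen so that their difference is almost compact modulo $Y_0$. This allows us to carry the residual from one range to the other and to use a fixed point theorem.

From now on (H) is assumed, and $\gamma>0$ is such that $\|T\|\le\gamma$ for all $T\in\mathcal T$. Under (2) or (4), the mapping $F$ is Lipschitz with constant $\gamma+\delta$.

*Proof of Theorem 1, assuming Theorem 2* Let $\theta_0$ and $U$ be given by Theorem 2, and put $\theta=\theta_0/(1+\gamma+\delta)$. Then (2) implies (4) with $\theta_0$. Let $y=F(a)$ with $a\in K$. By (2), for all $x,k\in K$ the left-hand side of (3) is at most
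$$\theta\|y-F(k)\|\le\theta\big(\|y-F(x)\|+(\gamma+\delta)\|k-x\|\big).$$
So $y$ is $\theta_0$-consistent. If (2) holds with $0$ in place of $\theta$, then the left-hand side of (3) vanishes for every $y\in F(a)+Y_0$. In either case Theorem 2 gives the required inclusion. □

The proof of Theorem 2 rests on three lemmas and two classical results. Michael's theorem [13] says that a lower semi-continuous mapping from a metric space into a Banach space, with non-empty closed convex values, has a continuous selection. The Kakutani–Fan–Glicksberg theorem [9] says that a multivalued mapping of a non-empty compact convex subset of a normed space into itself, with closed graph and non-empty convex values, has a fixed point.

Let $Z=Y/Y_0$, and let $Q:Y\to Z$ be the quotient mapping. Since $Y_0\subset\operatorname{rge}T$, we have
$$Q^{-1}(\operatorname{rge}QT)=\operatorname{rge}T\quad\text{for each}\quad T\in\mathcal T. \tag{5}$$
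The first lemma adapts the selection argument of [4,15].

**Lemma 1** *Let $E=\{(T,\zeta): T\in\mathcal T,\ \zeta\in\operatorname{rge}QT\}$. There is a continuous mapping $\sigma:E\to X$ such that*
$$QT\sigma(T,\zeta)=\zeta\quad\text{and}\quad\sigma(T,\zeta)\in\frac{2\|\zeta\|}{r}(K-x_0)\quad\text{for all}\quad(T,\zeta)\in E.$$

*Proof* We may take $x_0=0$. By (1) and (5), $QT(K)$ contains every element of $\operatorname{rge}QT$ of norm less than $r$. So on $E_1=\{(T,\zeta)\in E:\|\zeta\|=r/2\}$ the mapping
$$\Phi(T,\zeta)=\{k\in K:QTk=\zeta\}$$
has non-empty closed convex values.

Fix $k\in\Phi(T,\zeta)$ and $\lambda\in(0,1)$. If $(T',\zeta')\in E_1$ is close to $(T,\zeta)$, then $\zeta'-(1-\lambda)QT'k$ lies in $\operatorname{rge}QT'$ and is close to $\lambda\zeta$. Its norm is therefore less than $\lambda r$, and it equals $\lambda QT'k'$ for some $k'\in K$. The point $(1-\lambda)k+\lambda k'$ belongs to $\Phi(T',\zeta')$ and lies within $2\lambda R$ of $k$. Thus $\Phi$ is lower semi-continuous.

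Take a continuous selection of $\Phi$ and extend it to $E$ by positive homogeneity in $\zeta$, with $\sigma(T,0)=0$. The extension is continuous because $K$ is bounded. □

For a bounded set $A\subset Z$, let $\chi(A)$ be the infimum of those $\rho>0$ for which $A$ can be covered by finitely many balls of radius $\rho$. The formula
$$\|D\|_\chi=\chi\big(QD(K)\big)$$
defines a seminorm on $\mathcal L(X,Y)$, and $\|D\|_\chi\le R\|D\|$. The next lemma detects the non-compactness of many operators by one sequence. It is a gliding hump argument, related to the use of separating vectors in [12].

**Lemma 2** *For every $\omega>0$ there are $\nu>0$ and a sequence $(b_n)$ in $K$ such that*
$$\|QD(b_n-b_m)\|\ge\nu\quad\text{whenever}\quad n\ne m,\quad D\in\mathcal T-\mathcal T,\quad\|D\|_\chi\ge\omega .$$

*Proof* We may take $x_0=0$. The set $\mathcal D=\{D\in\mathcal T-\mathcal T:\|D\|_\chi\ge\omega\}$ is compact, and we may suppose it non-empty. Pick $D_1,\dots,D_l\in\mathcal D$ such that each $D\in\mathcal D$ satisfies $R\|D-D_j\|\le\omega/4$ for some $j$. Pick positive numbers $\beta_1,\dots,\beta_l$ with sum $1$, decreasing so fast that
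$$2\gamma R\sum_{i>j}\beta_i\le\beta_j\omega/8\quad\text{for all } j.$$
Put $\nu=\omega\min_j\beta_j/8$.

We claim that for every non-empty compact $A\subset Z$ there is $b\in K$ with $\operatorname{dist}(QDb;A)\ge\nu$ for all $D\in\mathcal D$. Choose $k_1,\dots,k_l\in K$ successively so that
$$\operatorname{dist}\Big(\beta_jQD_jk_j;\ A-Q\mathcal D\Big(\sum_{i<j}\beta_ik_i\Big)\Big)>\beta_j\omega/2 .$$
This is possible because the set after the semicolon is compact, while $\chi(\beta_jQD_j(K))\ge\beta_j\omega$. Put $b=\sum_j\beta_jk_j$. Given $D\in\mathcal D$, take $j$ with $R\|D-D_j\|\le\omega/4$ and write
$$Db=D\Big(\sum_{i<j}\beta_ik_i\Big)+\beta_jD_jk_j+\beta_j(D-D_j)k_j+D\Big(\sum_{i>j}\beta_ik_i\Big).$$
It follows that $\operatorname{dist}(QDb;A)\ge\beta_j\omega\left(\tfrac12-\tfrac14-\tfrac18\right)\ge\nu$, as claimed.

Now put $b_1=0$, and obtain $b_{n+1}$ from the claim with $A=\bigcup_{m\le n}Q\mathcal D(b_m)$. □

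The third lemma provides one step of the iteration.

**Lemma 3** *Let $\kappa>0$ be such that $\tilde r:=r-\gamma\kappa>0$. Put $\tilde R=R+\kappa$ and $U=K\cap B_X(x_0,\kappa)$. Given $\delta\ge0$ and $\eta\in(0,\tilde r/2)$, there is $\theta>0$ with the following property. Let $F:K\to Y$ satisfy the approximation condition* (4) *of Theorem 2, and let $y$ be $\theta$-consistent with $F$ on $K$. Let $L=K-\bar x$ with $\bar x\in U$, and let $x\in K$ and $s>0$ be such that*
$$x+sL\subset K\quad\text{and}\quad\|y-F(x)\|\le s(\tilde r-2\eta).$$
*Then there is $u\in L$ with $\|y-F(x+su)\|\le s(\delta\tilde R+4\eta)$.*

*Proof* Fix an integer $N\ge8\gamma R/r$, and put
$$M=\frac{2^{N+1}(\tilde r+3\gamma\tilde R)}{r},\qquad\tau=\frac{\eta}{2^{N+2}},\qquad\omega=\frac{\tau}{4(1+M)} .$$
Take $\nu$ and $(b_n)$ from Lemma 2. Choose $\lambda\in(0,1)$ with $4\lambda R(2\gamma+\delta)\le\omega$. Then choose $\theta>0$ so that $\theta_1:=\theta(\tilde r+\tilde R)$ satisfies
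$$4\theta_1<\min\{\omega,\lambda\nu\}.$$
None of these constants depends on $F$, $y$, $\bar x$, $x$ or $s$.

Let the latter be as in the statement. We have $0\in L\subset B_X(0,\tilde R)$. Since $T(\bar x-x_0)$ lies in $\operatorname{rge}T$ and has norm at most $\gamma\kappa$, inclusion (1) gives
$$T(L)\supset\operatorname{rge}T\cap B_Y(0,\tilde r)\quad\text{for each}\quad T\in\mathcal T. \tag{6}$$
Take a point $a$ corresponding to $x$ in (3), and put
$$v=\frac{y-F(x)}s,\qquad p=\frac{a-x}s,\qquad f(u)=\frac{F(x+su)-F(x)}s\quad(u\in L).$$
Then $\|v\|\le\tilde r-2\eta$, and $f$ is Lipschitz with constant $\gamma+\delta$. We need $u\in L$ with $\|v-f(u)\|\le\delta\tilde R+4\eta$.

*Step 1: pairs of operators with almost compact difference.* Let $u\in L$. By (4), there is $P\in\mathcal T$ with $\|f(u)-Pu\|\le\delta\tilde R$ and $\|Q(f(u)-Pu)\|\le\theta_1$. By (3) and the compactness of $\mathcal T$, there is $P'\in\mathcal T$ with $\|Q(v-f(u)-P'(p-u))\|\le\theta_1$. Hence
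$$\|f(u)-Pu\|\le\delta\tilde R\quad\text{and}\quad\big\|Q\big(v-Pu-P'(p-u)\big)\big\|\le2\theta_1. \tag{7}$$
Let $\Gamma(u)$ be the set of all pairs $(P,P')\in\mathcal T\times\mathcal T$ such that
$$\|f(u)-Pu\|\le\delta\tilde R+\omega,\qquad\big\|Q\big(v-Pu-P'(p-u)\big)\big\|\le\omega,\qquad\|P-P'\|_\chi\le\omega. \tag{8}$$
The mapping $\Gamma$ has closed graph and convex values. We claim that its values are non-empty.

Fix $u\in L$ and put $u_n=(1-\lambda)u+\lambda(b_n-\bar x)$. Then $u_n\in L$ and $\|u_n-u\|\le2\lambda R$. Choose $(P_n,P_n')$ satisfying (7) at $u_n$, and pass to a subsequence along which these pairs converge to some $(P,P')$. With $D=P-P'$ we get
$$\limsup_{n}\|f(u_n)-Pu_n\|\le\delta\tilde R,\qquad\limsup_{n}\|Q(v-P'p)-QDu_n\|\le2\theta_1 .$$
Replacing $u_n$ by $u$ changes each of these norms by at most $2\lambda R(2\gamma+\delta)\le\omega/2$. This proves the first two inequalities in (8). Moreover, as $4\theta_1<\lambda\nu$, for all large $n$ and $m$ in the subsequence we have
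$$\lambda\|QD(b_n-b_m)\|=\|QD(u_n-u_m)\|<\lambda\nu .$$
Lemma 2 forces $\|D\|_\chi<\omega$, and the claim is proved.

Let $T_0$ be the second member of some pair in $\Gamma(0)$. Then
$$\|Q(v-T_0p)\|\le\omega. \tag{9}$$
So the pair $(T_0,T_0)$ satisfies the last two inequalities in (8) for every $u\in L$. The set
$$\mathcal P=\big\{(S,S')\in\mathcal T\times\mathcal T:\ \|S-S'\|_\chi\le\omega,\ \ \|QS'p\|\le\tilde r+2\gamma\tilde R\big\}$$
is compact and convex. As $\|v\|+\omega\le\tilde r$, it contains $(T_0,T_0)$ and all the sets $\Gamma(u)$.

*Step 2: passing from one range to the other.* For $(u,S,S')\in L\times\mathcal P$, put $S_i=S'+\frac iN(S-S')\in\mathcal T$ for $i=0,\dots,N$. With $\sigma$ from Lemma 1, define
$$\zeta_0=QS'(p-u),\qquad\zeta_{i+1}=QS_{i+1}\sigma(S_i,\zeta_i)\quad(0\le i<N).$$
By induction, $\zeta_i$ lies in $\operatorname{rge}QS_i$ and depends continuously on $(u,S,S')$. Further,
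$$\zeta_{i+1}-\zeta_i=\tfrac1N\,Q(S-S')\sigma(S_i,\zeta_i). \tag{10}$$
The right-hand side has norm at most $\frac{4\gamma R}{Nr}\|\zeta_i\|\le\frac12\|\zeta_i\|$. Therefore
$$\|\zeta_0\|\le2^N\|\zeta_N\|\quad\text{and}\quad\|\zeta_i\|\le2^N\|\zeta_0\|\le2^N(\tilde r+3\gamma\tilde R). \tag{11}$$
In particular, $\sigma(S_i,\zeta_i)\in M(K-x_0)$. Define a continuous mapping $g:L\times\mathcal P\to Z$ by
$$g(u,S,S')=QSu+\zeta_N\in\operatorname{rge}QS .$$
Summing (10) and using the convexity of $K$, we obtain
$$g(u,S,S')\in QS'p+Q(S-S')\big(L+M(K-x_0)\big).$$
The vectors $QS'p$ form a compact set. The set $L+M(K-x_0)$ is a translate of $(1+M)K$. The operators $S-S'$ form a compact set on which $\|\cdot\|_\chi\le\omega$. Taking arbitrarily fine finite nets in this set of operators, we conclude that
$$\chi\big(g(L\times\mathcal P)\big)\le(1+M)\omega=\tau/4. \tag{12}$$

*Step 3: reduction to a polytope.* Equip
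$$G=\big\{(S,g(u,S,S')):(u,S,S')\in L\times\mathcal P\big\}$$
with the metric induced by the norm $\tilde R\|S\|+\|\zeta\|$ on $\mathcal L(X,Y)\times Z$. By (12) and the compactness of $\mathcal T$, the set $G$ is a finite union of sets of diameter less than $\tau$. So it is covered by the open balls of radius $\tau$ about some points $(T_j,g_j)\in G$, $j=1,\dots,m$. Let $(\varphi_j)$ be a continuous partition of unity on $G$ subordinate to these balls.

Suppose that $\|g_j-Qv\|<2\eta$. Pick $w_j\in Y$ with $Qw_j=g_j$ and $\|w_j-v\|<2\eta$. Then $\|w_j\|\le\tilde r$, and $w_j\in\operatorname{rge}T_j$ by (5). By (6), there is $h_j\in L$ with $T_jh_j=w_j$. For the remaining indices put $h_j=0$.

Let $H\subset L$ be the convex hull of $h_1,\dots,h_m$. Define a continuous mapping $h:L\times\mathcal P\to H$ by
$$h(u,S,S')=\sum_j\varphi_j\big(S,g(u,S,S')\big)h_j .$$
Omitting the arguments of $g$ and $h$, we have
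$$\|g-Qv\|\le\eta\quad\Longrightarrow\quad\|QSh-g\|\le\tau\ \text{ and }\ \|Sh-v\|\le3\eta. \tag{13}$$
Indeed, if $\|g-Qv\|\le\eta$ and $\varphi_j(S,g)>0$, then $\|g_j-Qv\|<\eta+\tau<2\eta$. Hence
$$\|QSh_j-g\|\le\tilde R\|S-T_j\|+\|g_j-g\|<\tau,\qquad\|Sh_j-v\|\le\tilde R\|S-T_j\|+\|w_j-v\|<3\eta,$$
and (13) follows by convexity.

*Step 4: the fixed point.* We build a continuation parameter into the fixed point problem, in the spirit of the Leray–Schauder principle and Schaefer's argument [16]. Let $\pi:\mathbb R\to[0,1]$ be the nearest point mapping. Given $(u,P,P',t)\in H\times\mathcal P\times[0,1]$, put
$$(S,S')=(1-t)(T_0,T_0)+t(P,P')\in\mathcal P,$$
and assign to $(u,P,P',t)$ the set
$$\{h(u,S,S')\}\times\Gamma(u)\times\big\{\pi\big(t+\eta-\|g(u,S,S')-Qv\|\big)\big\}.$$
This multivalued mapping of the compact convex set $H\times\mathcal P\times[0,1]$ into itself has closed graph and non-empty convex values. Let $(u,P,P',t)$ be a fixed point, and let $S,S',g,h,\zeta_i$ be the associated objects. Thus $u=h$ and $(P,P')\in\Gamma(u)$.

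If $\|g-Qv\|>\eta$, the last coordinate forces $t=0$. Then $S=S'=T_0$, so $\zeta_N=\zeta_0$ and $g=QT_0p$. This contradicts (9). Hence $\|g-Qv\|\le\eta$, and (13) gives
$$\|\zeta_N\|=\|g-QSu\|\le\tau\quad\text{and}\quad\|Su-v\|\le3\eta .$$
By (11), $\|\zeta_0\|\le2^N\tau$. The second inequality in (8) holds for $(P,P')$ and for $(T_0,T_0)$, and therefore for $(S,S')$. It reads $\|Qv-QSu-\zeta_0\|\le\omega$. Consequently,
$$\|g-Qv\|\le\omega+\|\zeta_0\|+\|\zeta_N\|\le(2^N+2)\tau<\eta .$$
Now the last coordinate forces $t=1$, that is, $S=P$. Finally, by (8),
$$\|v-f(u)\|\le\|v-Pu\|+\|Pu-f(u)\|\le3\eta+\delta\tilde R+\omega\le\delta\tilde R+4\eta .$$
□

What remains is the iteration of Graves, arranged as in [4] so that it stays in $K$.

*Proof of Theorem 2* Since $r-\delta R>cR$, there are $\kappa,\eta>0$ so small that $\tilde r=r-\gamma\kappa$ and $\tilde R=R+\kappa$ satisfy
$$\tilde r-\delta\tilde R-6\eta\ge c\tilde R .$$
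Take $U$ and $\theta$ from Lemma 3. Let $F$, $y$ and $\bar x$ be as in the theorem. We may suppose that $y\ne F(\bar x)$. Put $L=K-\bar x$ and
$$q=\frac{\delta\tilde R+4\eta}{\tilde r-2\eta}\in(0,1),\qquad s_n=q^n\,\frac{\|y-F(\bar x)\|}{\tilde r-2\eta}\quad(n\ge0).$$
Then
$$\sum_{n=0}^\infty s_n=\frac{\|y-F(\bar x)\|}{\tilde r-\delta\tilde R-6\eta}\le\frac{\|y-F(\bar x)\|}{c\tilde R}\le1. \tag{14}$$
Starting from $z_0=\bar x$, we construct points $z_n$ such that
$$z_n\in\bar x+\Big(\sum_{i<n}s_i\Big)L\quad\text{and}\quad\|y-F(z_n)\|\le s_n(\tilde r-2\eta).$$
Suppose that $z_n$ has been found. As $L$ is convex and contains $0$, (14) shows that $z_n+s_nL\subset\bar x+L=K$. Lemma 3 provides $z_{n+1}\in z_n+s_nL$ with
$$\|y-F(z_{n+1})\|\le s_n(\delta\tilde R+4\eta)=s_{n+1}(\tilde r-2\eta),$$
which completes the induction.

Since $\|z_{n+1}-z_n\|\le s_n\tilde R$, the sequence converges to some $z\in K$. By (14), $\|z-\bar x\|\le\|y-F(\bar x)\|/c$. The continuity of $F$ gives $F(z)=y$. □

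We now show that consistency is also necessary when $\mathcal T$ is a first-order approximation in the sense of Ioffe [11]. Let $C\subset X$ be closed and convex, let $x_0\in C$, and write $C_\Delta=C\cap B_X(x_0,\Delta)$. The set $\mathcal T$ *generates a strict pre-derivative* of $F:C\to Y$ at $x_0$ relative to $C$ if for every $\alpha>0$ there is $\Delta>0$ such that
$$\min_{T\in\mathcal T}\|e_T(k_1,k_2)\|\le\alpha\|k_1-k_2\|\quad\text{for all}\quad k_1,k_2\in C_\Delta. \tag{15}$$

**Corollary 1** *Let* (H) *hold with $K=C\cap B_X(x_0,1)$ and $R=1$, and let $\mathcal T$ generate a strict pre-derivative of $F:C\to Y$ at $x_0$ relative to $C$. Let $W\subset Y$, and put $W_\Delta=W\cap B_Y(F(x_0),\Delta)$. The following assertions are equivalent.*

(i) *There are $\mu>0$ and $\Delta>0$ such that*
$$\operatorname{dist}\big(x;F^{-1}(y)\big)\le\mu\|y-F(x)\|\quad\text{for all}\quad x\in C_\Delta,\ y\in W_\Delta. \tag{16}$$

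(ii) *For every $\mu>1/r$ there is $\Delta>0$ such that* (16) *holds.*

(iii) *For every $\theta>0$ there is $\Delta>0$ such that each $y\in W_\Delta$ is $\theta$-consistent with $F$ on $C_\Delta$.*

*In particular,* (iii) *with $W=F(C)$ characterizes the restrictive metric regularity of $F$ around $x_0$.*

*Proof* Clearly (ii) implies (i).

Assume (i) and fix $\theta>0$. Put $\alpha=\theta/(1+2\mu)$, and let (15) hold on $C_{\Delta_1}$. Since $F$ is continuous at $x_0$, we can take $\Delta\in(0,\Delta_1]$ so small that (16) holds and
$$\|x-x_0\|+2\mu\|y-F(x)\|\le\Delta_1\quad\text{for all}\quad x\in C_\Delta,\ y\in W_\Delta .$$
Given such $x$ and $y$, choose $a\in F^{-1}(y)$ with $\|a-x\|\le2\mu\|y-F(x)\|$, taking $a=x$ if $y=F(x)$. Then $a\in C_{\Delta_1}$. For $k\in C_\Delta$, the left-hand side of (3) is at most
$$\alpha\|a-k\|\le\alpha\big(2\mu\|y-F(x)\|+\|k-x\|\big).$$
This proves (iii).

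Assume (iii) and fix $\mu>1/r$. Put $c=1/\mu$, choose $\delta\in(0,r-c)$, and take $\theta$ and $U$ from Theorem 2. Choose $\lambda\in(0,1]$ so small that (15), with $\alpha=\min\{\delta,\theta\}$, and the property in (iii) both hold for $\Delta=2\lambda$. Let $x\in U\cap C_\lambda$ and $y\in W_{2\lambda}$ satisfy $\|y-F(x)\|\le\lambda c$. These conditions hold for all $x\in C$ near $x_0$ and all $y\in W$ near $F(x_0)$.

As $x+\lambda(K-x)\subset C_{2\lambda}$, the mapping
$$\widetilde F(k)=\lambda^{-1}F\big(x+\lambda(k-x)\big),\qquad k\in K,$$
satisfies (4). Rescaling (3) shows that $y/\lambda$ is $\theta$-consistent with $\widetilde F$ on $K$. Also $\|y/\lambda-\widetilde F(x)\|\le c$. Since $\theta$ and $U$ do not depend on the mapping, Theorem 2 gives $z\in K$ with $\widetilde F(z)=y/\lambda$ and $\lambda\|z-x\|\le\mu\|y-F(x)\|$. The point $x+\lambda(z-x)$ belongs to $F^{-1}(y)$, and (ii) follows. □

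Thus, under the assumptions of the corollary, restrictive metric regularity with some constant implies it with every constant above $1/r$. It is essential in (3) that one point $a$ serves all $k$. In Example 1, the mapping $F$ is smooth with $F'(0)\in\mathcal T$, and every vector $y-F(x)$ lies in the range of some member of $\mathcal T$. So (3) can always be satisfied at the single point $k=x$, although $F$ is not restrictively metrically regular around the origin.

The constant $\theta$ in Theorems 1 and 2 depends on $\mathcal T$ through Lemma 2. If the operators $Q(S-T)$, $S,T\in\mathcal T$, are all compact, for instance if $Y_0$ has finite codimension, then that lemma holds with any $\nu$. In this case the proof gives an explicit $\theta$ in terms of $\gamma$, $r$, $R$, $\delta$ and $c$. Our argument uses the norm compactness of $\mathcal T$ throughout. We do not know whether it can be dropped in reflexive spaces, as it can for bunches of surjections [8].

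## References

1. Arutyunov, A.V., Izmailov, A.F., Zhukovskiy, S.E.: Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl. **185**, 679–699 (2020)
2. Butler, G.J., Timourian, J.G., Viger, C.: The rank theorem for locally Lipschitz continuous functions. Canad. Math. Bull. **31**, 217–226 (1988)
3. Cibulka, R., Dontchev, A.L., Veliov, V.M.: Lyusternik–Graves theorems for the sum of a Lipschitz function and a set-valued mapping. SIAM J. Control Optim. **54**, 3273–3296 (2016)
4. Cibulka, R., Fabian, M.: A note on Robinson–Ursescu and Lyusternik–Graves theorem. Math. Program. Ser. B **139**, 89–101 (2013)
5. Cibulka, R., Fabian, M.: On primal regularity estimates for set-valued mappings. J. Math. Anal. Appl. **438**, 444–464 (2016)
6. Cibulka, R., Fabian, M., Ioffe, A.D.: On primal regularity estimates for single-valued mappings. J. Fixed Point Theory Appl. **17**, 187–208 (2015)
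7. Cibulka, R., Roubal, T.: On ranges of non-linear operators. Set-Valued Var. Anal. **30**, 789–810 (2022)
8. Fabian, M., Preiss, D.: A generalization of the interior mapping theorem of Clarke and Pourciau. Comment. Math. Univ. Carolin. **28**, 311–324 (1987)
9. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170–174 (1952)
10. Graves, L.M.: Some mapping theorems. Duke Math. J. **17**, 111–114 (1950)
11. Ioffe, A.D.: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Am. Math. Soc. **266**, 1–56 (1981)
12. Larson, D.R.: Reflexivity, algebraic reflexivity and linear interpolation. Am. J. Math. **110**, 283–299 (1988)
13. Michael, E.: Continuous selections. I. Ann. Math. **63**, 361–382 (1956)
14. Mordukhovich, B.S., Wang, B.: Restrictive metric regularity and generalized differential calculus in Banach spaces. Int. J. Math. Math. Sci. **2004**(50), 2653–2680 (2004)
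15. Páles, Z.: Inverse and implicit function theorems for nonsmooth maps in Banach spaces. J. Math. Anal. Appl. **209**, 202–220 (1997)
16. Schaefer, H.: Über die Methode der a priori-Schranken. Math. Ann. **129**, 415–416 (1955)
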